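# Constrained Max-Min Multi-Objective Reinforcement Learning without Nondegeneracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained max-min multi-objective reinforcement learning maximizes the worst of $K$ returns under $L$ constraints. Park et al. (2026) solve its entropy-regularized form by projected gradient descent on the dual weights, and prove geometric convergence under a rank condition. We show that this condition is unnecessary: their algorithm converges geometrically if and only if some feasible policy has full support. Even under their assumptions, however, it can need exponentially many iterations in $1/\beta$, where $\beta$ is the entropy coefficient. We therefore give a second-order weight update that needs only $\tilde O(\kappa^{2/3})$ unconstrained planning calls. Here $\kappa=\max\{1,R/(\beta(1-\gamma))\}$, $\gamma$ is the discount factor, and $R$ bounds the $\ell_1$ norm of an optimal weight. The count is polylogarithmic in the accuracy and in $K+L$, and is independent of the number of states. We prove that the exponent $2/3$ is optimal for deterministic methods with the same information, and that no deterministic first-order dual method has such a guarantee.

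## 1 Introduction

Multi-objective reinforcement learning (MORL) concerns sequential decisions with vector-valued rewards. The max-min criterion expresses fairness between objectives, and constraints express budgets such as energy or emissions. Park et al. (2026) treat both through one convex program in a weight vector. Each iteration of their algorithm solves an unconstrained entropy-regularized problem, evaluates the resulting policy, and takes a projected gradient step on the weights.

Their main result, Theorem 3.6 of that paper, gives the rate $(1-\lambda/\alpha)^m$ up to an error caused by inexact planning. Here $\alpha$ is a smoothness constant and $\lambda$ is the least Hessian eigenvalue over a compact set. The theorem assumes strict feasibility and a *rank condition*: at some visited state, the centered action-value vectors span $\mathbb R^{K+L}$. Without the rank condition, they obtain $O(1/m)$ for averaged weights.

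Two problems remain. First, the rank condition forces $|\mathcal A|>K+L$, whereas their traffic task has four actions and $K+L=17$. Second, $\lambda$ can be exponentially small. Cutting-plane methods (Gladin et al., 2023) avoid $\lambda$, but their number of planning calls is linear in the number of weights.

This paper makes three contributions.

- We determine exactly when the algorithm of Park et al. converges geometrically. Neither the rank condition nor strict feasibility is needed (Theorem 3.5).
- We give an algorithm whose number of planning calls is polylogarithmic in both the accuracy and $K+L$, with no curvature, coverage or mixing constant (Theorem 3.6). For the unregularized problem, it returns one stationary $\zeta$-accurate policy after $\tilde O(\zeta^{-2/3})$ calls (Corollary 3.7).
- We prove that the original algorithm can be exponentially slow, that deterministic first-order dual methods need $\Omega(K)$ calls, and that the exponent $2/3$ is optimal in our oracle model (Theorem 3.8).

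## 2 Background

Consider finite sets $\mathcal S,\mathcal A$, a transition kernel $T$, an initial distribution $\mu_0$ and a discount factor $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$ and $d=K+L$. The $L$ constraint rewards and $K$ objective rewards form a vector $\phi=[c;r]$. After a common rescaling, $\phi(s,a)\in[-1,1]^d$. Let $B=\max_{s,a}\|\phi(s,a)\|_2$, and assume $B>0$. We discard states that have zero occupancy under every policy.

A stationary policy $\pi$ has occupancy measure $\rho^\pi$ of total mass $H$. Its return and entropy are
$$J(\pi)=[J_c(\pi);J_r(\pi)]=\sum_{s,a}\rho^\pi(s,a)\phi(s,a),\qquad \mathcal H(\pi)=-\sum_{s,a}\rho^\pi(s,a)\log\pi(a|s).$$
For $\beta>0$, the problem is
$$P^*=\max_\pi\Big\{\min_{k\le K}J_{r,k}(\pi)+\beta\mathcal H(\pi)\ :\ J_c(\pi)\ge C\Big\}.\tag{1}$$
We assume that (1) is feasible and let $\pi^*$ be a solution. We may take $\|C\|_\infty\le H$, since thresholds below $-H$ are vacuous.

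Write $\theta=(u,w)$, $\Theta=\mathbb R_+^L\times\Delta^K$ with $\Delta^K$ the probability simplex, and $b=(C,0)$. Let $(TV)(s,a)=\sum_{s'}T(s'|s,a)V(s')$. For $\theta\in\mathbb R^d$, the soft Bellman equations are
$$Q_\theta=\langle\theta,\phi\rangle+\gamma Tv_\theta,\qquad v_\theta(s)=\beta\log\sum_ae^{Q_\theta(s,a)/\beta},\qquad \pi_\theta=e^{(Q_\theta-v_\theta)/\beta}.$$
The dual objective is $\mathcal L(\theta)=\mu_0^\top v_\theta-\langle b,\theta\rangle$. Its set of minimizers over $\Theta$ is $\Theta^*$.

Let $V^\pi$ be the unregularized vector value function of $\pi$, and define
$$A^\pi=\phi+\gamma TV^\pi-V^\pi,\qquad \Sigma(\pi)=\sum_{s,a}\rho^\pi(s,a)A^\pi(s,a)A^\pi(s,a)^\top.$$
Park et al. (2026, Theorem 3.3 and Proposition 3.5) show, without the rank condition and for every $\mu_0$, that $\mathcal L$ is twice differentiable on $\mathbb R^d$ with
$$\nabla\mathcal L(\theta)=J(\pi_\theta)-b,\qquad \nabla^2\mathcal L(\theta)=\Sigma(\pi_\theta)/\beta.\tag{2}$$
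In particular, $\mathcal L$ is convex and its Hessian is continuous.

For a matrix $G$ we write $G[h]=h^\top Gh$. We also use the seminorm $\|h\|_\phi=\max_{s,a}|\langle h,\phi(s,a)\rangle|$, which is at most $\min\{\|h\|_1,B\|h\|_2\}$.

## 3 Constrained Max-Min MORL without the Rank Condition

### 3.1 Theoretical Foundation

**Condition (P).** Some feasible policy satisfies $\pi(a|s)>0$ for all $(s,a)$.

Strict feasibility implies (P), as one sees by mixing with the occupancy measure of the uniform policy. Unlike strict feasibility, (P) permits equality constraints written as pairs of inequalities. It always holds when $L=0$.

**Proposition 3.1.** *The set $\Theta^*$ is nonempty if and only if (P) holds. In that case $\mathcal L(\theta^*)=P^*$ and $\pi_{\theta^*}=\pi^*$ for all $\theta^*\in\Theta^*$. For every $\theta\in\Theta$,*
$$\|J(\pi_\theta)-J(\pi^*)\|_\infty\le H\sqrt{8(\mathcal L(\theta)-P^*)/\beta}.\tag{3}$$
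*If some policy meets every constraint with margin $\xi>0$, then every $\theta^*\in\Theta^*$ satisfies*
$$\|\theta^*\|_1\le 1+H(2+\beta\log|\mathcal A|)/\xi.\tag{4}$$
(Proof: Appendix A.)

To study the Hessian, stop the trajectory after an independent number $N\ge1$ of steps, where $\Pr(N>t)=\gamma^t$. Let $\mathbb P_\pi$ be the law of the stopped trajectory, and put $S(f)=\sum_{t<N}f(s_t,a_t)$.

**Proposition 3.2.** *For every policy $\pi$ and every $h\in\mathbb R^d$,*
$$\Sigma(\pi)[h]=\min_{V:\mathcal S\to\mathbb R}\mathbb E_\pi\big[S(\langle h,\phi\rangle+\gamma TV-V)^2\big],\tag{5}$$
*and $V=\langle h,V^\pi\rangle$ attains the minimum. Consequently:*

1. *$\Sigma(\pi)[h]\le(1+\gamma)H^2\|h\|_\phi^2$. Hence $\mathcal L$ is $\alpha_0$-smooth in $\|\cdot\|_2$, where $\alpha_0=(1+\gamma)H^2B^2/\beta$.*
2. *At every $\theta$, the kernel of $\nabla^2\mathcal L(\theta)$ is $\mathcal N=\{h:\langle h,\phi\rangle=V-\gamma TV\text{ for some }V\}$. Moreover, $\pi_{\theta+h}=\pi_\theta$ for $h\in\mathcal N$.*

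(Proof: Appendix B.)

The smoothness constant of Park et al. is $\alpha=\beta^{-1}H^3\sum_i\|\phi_i\|_\infty^2$, so $\alpha_0\le(1-\gamma^2)\alpha$.

The family of random variables in (5) does not depend on $\pi$. Two Hessians can therefore be compared by a change of measure, which gives our main technical result.

**Theorem 3.3.** *Let $p\ge1$ and $\|\theta-\theta'\|_\phi\le\beta/(6pH)$. Then for every $h$,*
$$\nabla^2\mathcal L(\theta)[h]\le e\,\nabla^2\mathcal L(\theta')[h]+\frac{24H^4}{\beta}e^{-p/2}\|h\|_\phi^2.$$
(Proof: Appendix C.)

Thus the Hessian is stable, up to a negligible additive term, on balls of radius nearly $\beta/H$, however ill-conditioned it is. We also need to control inexact planning.

**Proposition 3.4.** *Let $\|Q-Q_\theta\|_\infty\le\epsilon$ and $\tilde\pi=\mathrm{softmax}(Q/\beta)$. Then for every $h$,*
$$|\langle h,J(\tilde\pi)-J(\pi_\theta)\rangle|\le\frac{2H^{3/2}\epsilon}{\beta}\|h\|_\phi,\qquad |\Sigma(\tilde\pi)[h]-\Sigma(\pi_\theta)[h]|\le\frac{28H^{9/2}\epsilon}{\beta}\|h\|_\phi^2.$$
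(Proof: Appendix B.)

The gradient estimate of Park et al. has a factor $\sqrt{|\mathcal S|}$, which disappears here. It lacks our factor $1/\beta$, but that factor is necessary. To see this, take one state, $\gamma=0$, two actions with rewards $\pm(1,-1)$, and $w=(\frac12,\frac12)$. Perturbing $Q$ by $\pm\epsilon$ changes each return by $\tanh(\epsilon/\beta)$.

### 3.2 Algorithms and Convergence Analysis

We first analyze the existing method.

**Algorithm 1 (Park et al., 2026).** Start from $\theta^0\in\Theta$ with step size $l$. For $m=0,1,\dots$:

1. Compute $Q^m$ with $\|Q^m-Q_{\theta^m}\|_\infty\le\epsilon$, and set $\pi^m=\mathrm{softmax}(Q^m/\beta)$.
2. Let $\theta^{m+1}$ be the Euclidean projection of $\theta^m-l\,(J(\pi^m)-b)$ onto $\Theta$.

**Theorem 3.5.** *Let $0<l\le1/\alpha_0$ and $E=2BH^{3/2}\epsilon/\beta$.*

*(i) Suppose (P) holds. Let $d_m$ be the Euclidean distance from $\theta^m$ to $\Theta^*$, and fix $D>0$ with $D\ge d_0$. There is $\lambda\in(0,\alpha_0/4]$, depending only on the instance and $D$, such that if $E\le\lambda D$, then for all $m$,*
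$$d_m\le(1-l\lambda)^md_0+E/\lambda,\qquad \|J(\pi^m)-J(\pi^*)\|_2\le\alpha_0d_m+E.$$

*(ii) Suppose (P) fails and $\epsilon=0$. Then $(\theta^m)$ does not converge, and $\sum_m(\mathcal L(\theta^m)-\inf_\Theta\mathcal L)^{1/2}=\infty$. In particular, the dual gap does not decay geometrically.*

(Proof: Appendix D.)

If $u$ is restricted to a box containing an optimal multiplier, as in the analysis of Park et al., then (i) holds with no restriction on $E$.

The constant $\lambda$ still depends on the instance, and Theorem 3.8(a) shows that this is unavoidable for Algorithm 1. We remove it by using $\Sigma(\pi^m)$, which comes from the same vector value function as the gradient.

An **$\eta$-round** at $\theta\in\Theta$ returns a vector $g$ and a positive semidefinite matrix $G$ whose entries are within $\eta$ of those of $\nabla\mathcal L(\theta)$ and $\nabla^2\mathcal L(\theta)$. By Proposition 3.4 and polarization, one planning call with $\epsilon=\eta\min\{\beta,\beta^2\}/(56H^5)$ implements a round: evaluate $\tilde\pi$, and return $g=J(\tilde\pi)-b$ and $G=\Sigma(\tilde\pi)/\beta$.

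Let $R\ge1$ be such that $\Theta_R=\{\theta\in\Theta:\|\theta\|_1\le R\}$ meets $\Theta^*$. One can take $R=1$ when $L=0$, and use (4) under strict feasibility. For a target dual gap $\delta>0$, set
$$Z=\max\{100,d,R,H,1/\beta,1/\delta\},\qquad \iota=\log Z,\qquad \kappa=\max\{1,RH/\beta\},\qquad \eta=Z^{-30},$$
$$\tau=(\kappa\iota)^{-2/3},\qquad \varrho=\frac{R\sqrt\tau}{600},\qquad M=\lceil4\iota/\tau\rceil,\qquad n=\lceil20\iota\rceil,\qquad a_k=\frac{(1-\tau)^{-k}}{4HR}.$$
With $y=z/R+\mathbf 1/d$ and $y'=z'/R+\mathbf 1/d$, define the Bregman divergence
$$W(z,z')=\sum_i\big(y_i\log(y_i/y_i')-y_i+y_i'\big).$$

**Algorithm 2 (Accelerated second-order weight update).** Choose $x_0=z_0\in\Theta_R$. For $k=0,\dots,M-1$:

1. Set $j=1$.
2. Set $z=z_k$ and $Y=\{z'\in\Theta_R:\|z'-z_k\|_1\le j\varrho\}$.
3. Repeat the following $15jn$ times. Obtain $(g,G)$ from an $\eta$-round at $(1-\tau)x_k+\tau z$. Replace $z$ by $z+h$, where $h$ solves, to additive accuracy $\eta$,
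$$\min_{\|h\|_1\le\varrho,\ z+h\in Y}\ a_{k+1}\Big(\tau\langle g,h\rangle+\frac e2\tau^2G[h]\Big)+W(z+h,z_k)-W(z,z_k).\tag{6}$$
4. If $\|z-z_k\|_1>j\varrho/2$, double $j$ and go to step 2.
5. Set $z_{k+1}=z$ and $x_{k+1}=(1-\tau)x_k+\tau z$.

Return $x_M$.

Problem (6) is a convex program in $d$ variables and does not access the MDP. A round costs $O(H\log(Z|\mathcal A|))$ soft Bellman sweeps, one vector policy evaluation, and $O(d^2|\mathcal S||\mathcal A|)$ operations to form $G$.

**Theorem 3.6.** *If $\Theta_R\cap\Theta^*\ne\emptyset$, then Algorithm 2 stops after*
$$O\big(\kappa^{2/3}\log^{8/3}Z\big)$$
*rounds, with an absolute implied constant, and $\mathcal L(x_M)-P^*\le\delta$.* (Proof: Appendix E.)

**Corollary 3.7.** *Let $0<\zeta\le1$.*

*(i) Under the hypothesis of Theorem 3.6, take $\delta=\beta\zeta^2/(32H^2)$. One further planning call gives a stationary policy $\hat\pi$ with $\|J(\hat\pi)-J(\pi^*)\|_\infty\le\zeta$.*

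*(ii) Suppose $|\mathcal A|\ge2$ and the constraints can be met with margin $\xi>0$. Put $R=1+3H/\xi$, or $R=1$ if $L=0$. Then $\tilde O((RH^2/\zeta)^{2/3})$ rounds give a stationary policy that violates each constraint by at most $\zeta$ and whose worst return is at least the unregularized optimum minus $2\zeta$. Here $\tilde O$ hides powers of $\log(2d|\mathcal A|RH/\zeta)$.*

(Proof: Appendix E.)

### 3.3 Lower Bounds

In parts (b) and (c) below, a method learns about the rewards only through the stated queries, and it outputs a point of $\Theta$.

**Theorem 3.8.**

*(a) Let $\beta\le1/10$ and $t=e^{-1/(4\beta)}$. There is an instance with $K=L=1$, $\gamma=0$ and margin $1$ that satisfies the rank condition and has the following property. Algorithm 1 with $\epsilon=0$, $u^0=0$ and any $l\le1/\alpha_0$ has $d_m\ge1/4$ and dual gap at least $\beta t/2$ for all $m\le(1/t-1)/2$.*

*(b) Let $K\ge3$, $L=0$, $\gamma=0$ and $\beta=1$. Every deterministic method that makes fewer than $\lfloor(K-1)/2\rfloor$ exact queries to $(\mathcal L,\nabla\mathcal L)$ has dual gap at least $K^{-5}/3$ on some instance.*

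*(c) Let $L=0$, $\kappa=H/\beta\ge1$ and $0<\eta\le1$. Let $n$ be a positive integer with*
$$n\le\min\bigg\{\frac K8,\ \Big(\frac{\kappa}{8\log(6H\kappa^2/\eta)}\Big)^{2/3}\bigg\}.$$
*For every deterministic method that uses fewer than $n$ $\eta$-rounds, some instance and some valid answers leave a dual gap greater than $H/(6\sqrt n)$, and hence greater than $\beta$.*

(Proof: Appendix F.)

Algorithm 2 beats the gap in (a) after $O(\beta^{-10/3})$ rounds, and the gap in (b) after $O(\log^{8/3}K)$ rounds. By (c), when $K\ge8\kappa^{2/3}$, its dependence on both $\beta$ and $1-\gamma$ is optimal up to logarithmic factors.

## 4 Related Work

**Max-min MORL.** The formulation, Algorithm 1 and the identities (2) are due to Park et al. (2026). Byeon et al. (2025) prove geometric last-iterate convergence without constraints. They add an entropy penalty on $w$, which changes the solution.

**Constrained RL.** The following results assume $K=1$ and strict feasibility.

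- Ying et al. (2022) obtain $\tilde O(1/\zeta)$ for the regularized problem under a coverage assumption, and a geometric rate for one constraint.
- Ding et al. (2023) obtain an instance-dependent geometric rate for one constraint.
- Gladin et al. (2023) need $\tilde O(L)$ planning calls, under uniqueness and ergodicity assumptions. This is fewer than in Theorem 3.6 when $L\ll\kappa^{2/3}$, and more when $L\gg\kappa^{2/3}$.
- For the unregularized problem, Li et al. (2021) and Liu et al. (2021) obtain $\tilde O(1/\zeta)$, and Lu et al. (2026) obtain $\tilde O(1/\zeta^2)$ for the last iterate without coverage. Corollary 3.7 lowers the exponent to $2/3$ by using second-order information.

**Geometry of soft value functions.** The space $\mathcal N$ consists of the shaping rewards of Ng et al. (1999). In finite-horizon inverse RL, Schlaginhaufen and Kamgarpour (2026) and Villin et al. (2026) express the Hessian through cumulative advantages, identify its kernel, and use pseudo-self-concordance. The constant in Villin et al. (Lemma B.6) is quadratic in the horizon. Theorem 3.3 allows trajectories of unbounded length and has an inverse radius linear in $H$. This linear dependence is what lets Theorem 3.6 match the lower bound. The proof uses the moment expansion of Khas'minskii (1959).

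**Convex optimization.** Given the fixed kernel, Theorem 3.5(i) follows the error-bound approach of Luo and Tseng (1992) and Necoara et al. (2019). Trust-region Newton steps under Hessian stability are analyzed by Karimireddy et al. (2018). The exponent $2/3$ comes from ball acceleration (Carmon et al., 2020), which Carmon et al. (2024) extend to the simplex. Algorithm 2 adapts the accelerated Newton scheme of Doikov (2023), built on the contracting proximal method of Doikov and Nesterov (2020), to $\ell_1$ geometry and approximate stability. The shifted entropy is from Ben-Tal and Nemirovski (2005). Theorem 3.8(b,c) uses the resisting oracles of Nemirovski and Yudin (1983). The same exponent governs matrix games under matrix-vector queries (Karmarkar et al., 2026).

## 5 Conclusion

Projected dual descent for constrained max-min MORL converges geometrically exactly when a feasible policy of full support exists, but its rate can be exponentially poor. The covariance of the vector advantages removes this difficulty. With it, $\tilde O(\kappa^{2/3})$ planning calls suffice, and the exponent is optimal in the oracle model considered. Appendix G lists the remaining limitations.

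## A Proof of Dual Attainment and Policy Recovery

**Preliminaries.** We have $\mathbb E_\pi S(f)=\sum_{s,a}\rho^\pi(s,a)f(s,a)$, and
$$\mathbb EN^2=(1+\gamma)H^2,\qquad \mathbb EN^4\le\mathbb E[N(N+1)(N+2)(N+3)]=24H^4.$$
Write $\mathrm{KL}(\pi\|\pi')=\mathbb E_\pi S(\log(\pi/\pi'))$ for the divergence between the stopped trajectory laws.

Substitute $\beta\log\pi_\theta=\langle\theta,\phi\rangle+\gamma Tv_\theta-v_\theta$ and use the flow identity $\mathbb E_\pi S(V-\gamma TV)=\mu_0^\top V$. For every $\pi$ and $\theta$, this gives
$$\mathcal L(\theta)=\langle\theta,J(\pi)-b\rangle+\beta\mathcal H(\pi)+\beta\,\mathrm{KL}(\pi\|\pi_\theta).\tag{7}$$
Applying (7) with $\pi=\pi_\theta$ at both $\theta$ and $\theta'$ yields
$$\beta\,\mathrm{KL}(\pi_\theta\|\pi_{\theta'})=\mathcal L(\theta')-\mathcal L(\theta)-\langle\nabla\mathcal L(\theta),\theta'-\theta\rangle.\tag{8}$$

For distributions $p,q$ on a countable set, $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$. Factoring $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ and applying Cauchy–Schwarz gives
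$$|\mathbb E_\pi X-\mathbb E_{\pi'}X|^2\le2\big(\mathbb E_\pi X^2+\mathbb E_{\pi'}X^2\big)\mathrm{KL}(\pi\|\pi').\tag{9}$$
With $X=S(\langle h,\phi\rangle)$, we obtain
$$|\langle h,J(\pi)-J(\pi')\rangle|\le H\|h\|_\phi\sqrt{8\,\mathrm{KL}(\pi\|\pi')}.\tag{10}$$

**Proof of Proposition 3.1.** For $\theta\in\Theta$, identity (7) with $\pi=\pi^*$ gives
$$\mathcal L(\theta)\ge P^*+\beta\,\mathrm{KL}(\pi^*\|\pi_\theta).\tag{11}$$
Together with (10), this proves (3).

If $\theta^*\in\Theta^*$, then $\nabla_u\mathcal L(\theta^*)\ge0$. By (2), the positive policy $\pi_{\theta^*}$ is feasible, so (P) holds.

For the converse we use Rockafellar (1970, Theorem 28.2). It concerns a concave maximization over a convex set, with finitely many affine inequality constraints and finite value. If some feasible point lies in the relative interior of the set, then there are nonnegative multipliers for which the supremum of the Lagrangian equals that value.

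Write (1) as the maximization of $t+\beta\mathcal H$ over occupancy measures $\rho$ and $t\in\mathbb R$, subject to $J_r\ge t\mathbf 1$ and $J_c\ge C$. The entropy is concave in $\rho$ by the log-sum inequality. The occupancy measure of the policy in (P) is positive, so it lies in the relative interior of the flow polytope. Hence multipliers $(u,w)\ge0$ exist. Finiteness of the supremum over $t$ forces $\sum_kw_k=1$. By (7), the supremum is then $\mathcal L(u,w)$, so $\mathcal L(u,w)=P^*$.

By (11), this point is a minimizer, and every minimizer has $\mathrm{KL}(\pi^*\|\pi_{\theta^*})=0$. Since $\pi_{\theta^*}$ visits every state, $\pi^*=\pi_{\theta^*}$.

Finally, (7) applied to a policy with margin $\xi$ gives $P^*\ge\xi\|u^*\|_1-H$. Since $P^*\le H+\beta H\log|\mathcal A|$, (4) follows. ∎

## B Proof of the Variational Formula and the Planning Error Bounds

**Proof of Proposition 3.2.** Let $A=\langle h,A^\pi\rangle$ and $f=\langle h,\phi\rangle+\gamma TV-V$. Under $\pi$, the reward $f$ has value function $V_f=\langle h,V^\pi\rangle-V$ and action-value function $V_f+A$. Conditioning on the history through $a_t$ gives
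$$\mathbb E_\pi[S(A)S(f)]=\sum_t\mathbb E_\pi\Big[\mathbf 1_{t<N}\,A(s_t,a_t)\Big(\sum_{i<t}f(s_i,a_i)+V_f(s_t)+A(s_t,a_t)\Big)\Big].$$
Given $t<N$ and the history through $s_t$, the variable $A(s_t,a_t)$ has mean zero. The right side therefore equals $\mathbb E_\pi S(A^2)=\Sigma(\pi)[h]$.

The choice $V=\langle h,V^\pi\rangle$ gives $f=A$, so $\mathbb E_\pi[S(A)^2]=\Sigma(\pi)[h]$. For general $V$ it follows that
$$\mathbb E_\pi[S(f)^2]-\Sigma(\pi)[h]=\mathbb E_\pi[(S(f)-S(A))^2]\ge0.$$
This proves (5). Taking $V=0$ proves item 1.

If $h\in\mathcal N$, then $\Sigma(\pi_\theta)[h]=0$ by (5). Conversely, since $\rho^{\pi_\theta}>0$, the equality $\Sigma(\pi_\theta)[h]=0$ forces $\langle h,A^{\pi_\theta}\rangle\equiv0$, so $h\in\mathcal N$. If $\langle h,\phi\rangle=V-\gamma TV$, then $(Q_\theta+V,v_\theta+V)$ solves the soft Bellman equations at $\theta+h$. Hence $\pi_{\theta+h}=\pi_\theta$. ∎

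We record a consequence. For any policies $\pi,\pi'$, the variable $X=S(\langle h,A^{\pi'}\rangle)$ satisfies $|X|\le2HN\|h\|_\phi$. Therefore
$$\Sigma(\pi)[h]\le\mathbb E_\pi X^2,\qquad \Sigma(\pi')[h]=\mathbb E_{\pi'}X^2,\qquad (\mathbb EX^4)^{1/2}\le4\sqrt{24}\,H^4\|h\|_\phi^2,\tag{12}$$
where the last bound holds under every policy.

**Proof of Proposition 3.4.** Fix $s$ and let $y=(Q-Q_\theta)(s,\cdot)/\beta$. The divergence of $\pi_\theta(\cdot|s)$ from $\tilde\pi(\cdot|s)$ is $\log\mathbb Ee^y-\mathbb Ey$, with expectations under $\pi_\theta(\cdot|s)$. Hoeffding's lemma bounds it by $\epsilon^2/(2\beta^2)$. Thus $\mathrm{KL}(\pi_\theta\|\tilde\pi)\le H\epsilon^2/(2\beta^2)$, and (10) gives the first claim.

For the second, use (12) with both orderings of the two policies, and apply (9) to $X^2$. The difference is at most
$$8\sqrt{24}\,H^4\|h\|_\phi^2\cdot\sqrt{H/2}\,\frac{\epsilon}{\beta}\le\frac{28H^{9/2}\epsilon}{\beta}\|h\|_\phi^2.\qquad∎$$

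## C Proof of Hessian Stability

Put $\pi=\pi_\theta$, $\pi'=\pi_{\theta'}$ and $\chi=H\|\theta-\theta'\|_\phi/\beta\le1/(6p)$. Define
$$\ell=\log(\pi/\pi'),\qquad k(s)=\sum_a\pi(a|s)\ell(s,a),\qquad m(s)=\sum_a\pi(a|s)e^{2p\ell(s,a)}.$$

**Step 1: one-step moments.** The soft Bellman operator is a $\gamma$-contraction, so $\|Q_\theta-Q_{\theta'}\|_\infty\le\beta\chi$. Hence $|\ell|\le2\chi\le1/(3p)$.

For $|x|\le1$ we have $e^{-x}-1+x\ge x^2/3$ and $e^x\le1+x+x^2$. Since $\sum_a\pi e^{-\ell}=1$, the first inequality gives $\sum_a\pi\ell^2\le3k(s)$. The second then gives
$$m(s)\le1+2pk(s)+12p^2k(s)\le1+14p^2k(s).$$

**Step 2: moments along the trajectory.** Apply (8), Taylor's theorem and item 1 of Proposition 3.2, with the initial distribution concentrated at $s$. This yields
$$\mathbb E_\pi[S(k)\mid s_0=s]\le\chi^2\quad\text{for every }s.$$
Since $k\ge0$, the Markov property and induction on $i$ give
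$$\mathbb E_\pi\sum_{t_1<\dots<t_i<N}k(s_{t_1})\cdots k(s_{t_i})\le\chi^{2i}.$$
Expanding the product, we obtain
$$\mathbb E_\pi\prod_{t<N}m(s_t)\le\mathbb E_\pi\prod_{t<N}\big(1+14p^2k(s_t)\big)\le\sum_{i\ge0}(14p^2\chi^2)^i\le2.$$

The variable $\prod_{t<N}e^{2p\ell(s_t,a_t)}/m(s_t)$ has mean one under $\mathbb P_\pi$, because it is the likelihood ratio of the policy $\pi e^{2p\ell}/m$. By Cauchy–Schwarz, $\mathbb E_\pi e^{pS(\ell)}\le\sqrt2$. Markov's inequality now gives
$$\mathbb P_\pi(S(\ell)>1)\le\sqrt2\,e^{-p}.$$

**Step 3: change of measure.** We have $d\mathbb P_\pi/d\mathbb P_{\pi'}=e^{S(\ell)}$. Take $X$ as in (12), and split according to whether $S(\ell)\le1$:
$$\begin{aligned}\Sigma(\pi)[h]&\le e\,\mathbb E_{\pi'}X^2+(\mathbb E_\pi X^4)^{1/2}\,\mathbb P_\pi(S(\ell)>1)^{1/2}\\&\le e\,\Sigma(\pi')[h]+4\sqrt{24}\cdot2^{1/4}H^4e^{-p/2}\|h\|_\phi^2.\end{aligned}$$
The numerical constant is below $24$. Dividing by $\beta$ proves Theorem 3.3. ∎

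## D Convergence Analysis of Algorithm 1

### D.1 Quadratic growth

Assume (P), fix $\theta^*\in\Theta^*$, and put $g^*=\nabla\mathcal L(\theta^*)$. Let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$. For $\theta\in\Theta$, set
$$x=\Pi(\theta-\theta^*),\qquad y=\langle g^*,\theta-\theta^*\rangle\ge0.$$
By Taylor's theorem and item 2 of Proposition 3.2, for some $t\in[0,1]$,
$$\mathcal L(\theta)-P^*=y+\tfrac12\nabla^2\mathcal L(\theta^*+tx)[x].$$
The Hessian is continuous and positive definite on $\mathcal N^\perp$. Hence $\Theta^*=\{\theta\in\Theta:x=0,\ y=0\}$. By compactness, there is also $\mu>0$ such that $\mathcal L(\theta)-P^*\ge y+\mu\|x\|_2^2$ whenever $\|x\|_2\le D$.

Hoffman's theorem (1952) bounds the distance to a nonempty polyhedron by a constant times the violation of its defining linear system. It gives $c_0$ such that $\operatorname{dist}(\theta,\Theta^*)\le c_0(\|x\|_2+y)$ on $\Theta$.

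Suppose $\operatorname{dist}(\theta,\Theta^*)\le D$. Since $x$ and $y$ vanish on $\Theta^*$, we have $\|x\|_2\le D$ and $y\le\|g^*\|_2D$. Therefore
$$\operatorname{dist}(\theta,\Theta^*)^2\le2c_0^2\big(\|x\|_2^2+\|g^*\|_2Dy\big).$$
Consequently, for some $\lambda\in(0,\alpha_0/4]$,
$$\mathcal L(\theta)-P^*\ge2\lambda\operatorname{dist}(\theta,\Theta^*)^2\quad\text{whenever }\theta\in\Theta,\ \operatorname{dist}(\theta,\Theta^*)\le D.\tag{13}$$

### D.2 Proof of Theorem 3.5

Let $\theta^+$ be the exact projected gradient step from $\theta\in\Theta$. Smoothness, convexity and the optimality condition for the projection give, for every $z\in\Theta$,
$$2l\big(\mathcal L(\theta^+)-\mathcal L(z)\big)\le\|\theta-z\|_2^2-\|\theta^+-z\|_2^2.\tag{14}$$

**(i)** Suppose $d_m\le D$. Apply (14) with $\theta=\theta^m$ and $z$ its nearest point in $\Theta^*$. This first shows $\operatorname{dist}(\theta^+,\Theta^*)\le D$. By (13), it then shows
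$$(1+4l\lambda)\operatorname{dist}(\theta^+,\Theta^*)^2\le d_m^2.$$
Since $4l\lambda\le1$, we have $(1+4l\lambda)^{-1/2}\le1-l\lambda$. By Proposition 3.4, the gradient error has Euclidean norm at most $E$. Projection is nonexpansive, so
$$d_{m+1}\le(1-l\lambda)d_m+lE\le D.$$
Induction gives the bound on $d_m$. The bound on the returns follows from (2), $\alpha_0$-smoothness, and Propositions 3.1 and 3.4.

The same proof applies when $\Theta$ is replaced by a polytope inside $\Theta$ that contains a minimizer. If $D$ is at least its diameter, then $d_m\le D$ holds automatically and $E$ is unrestricted.

**(ii)** Taking $z=\theta^m$ in (14) gives
$$\|\theta^{m+1}-\theta^m\|_2^2\le2l\big(\mathcal L(\theta^m)-\inf_\Theta\mathcal L\big).$$
If the series in (ii) were finite, the iterates would converge. Any limit is a fixed point of the projected gradient map, and hence a minimizer. By Proposition 3.1, no minimizer exists. ∎

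## E Convergence Analysis of Algorithm 2

### E.1 Elementary estimates

From $Z\ge100$ and $1\le\kappa\le Z^3$, we get $\tau\le1/2$ and
$$M\le5\iota^{5/3}Z^2\le Z^3,\qquad R/\varrho\le600\iota^{1/3}Z\le Z^3,\qquad 4HR\,a_M\le e^{2\tau M}\le Z^9.\tag{15}$$
Since $\|\nabla\mathcal L\|_\infty\le2H$, the function $\mathcal L$ varies by at most $4HR$ on $\Theta_R$.

On $\Theta_R$ we have $1\le\sum_iy_i\le2$ and $y_i/y_i'\le d+1$. By Cauchy–Schwarz, the Hessian of $z\mapsto\sum_iy_i\log y_i$ in direction $h$ is at least $\|h\|_1^2/(2R^2)$. Also, $\partial W/\partial z_i'=(1-y_i/y_i')/R$. Therefore
$$\frac{\|z-z'\|_1^2}{4R^2}\le W(z,z')\le1+2\log(d+1),\qquad |W(z,z')-W(z,z'')|\le\frac dR\|z'-z''\|_1.\tag{16}$$

Let $(g,G)$ come from an $\eta$-round at $\theta$, and let $\|h\|_1\le\tau\varrho$. We have
$$\tau\varrho=\frac{R}{600\kappa\iota}\le\min\Big\{R,\frac{\beta}{600\iota H}\Big\}.$$
So Theorem 3.3 with $p=100\iota$ applies, in both directions, to $\theta$ and any point of the segment $[\theta,\theta+h]$. Its additive term is at most $\eta\|h\|_1^2$. With $\nu=3Z^2\eta$, Taylor's theorem gives
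$$\langle g,h\rangle+\frac1{2e}G[h]-\nu\ \le\ \mathcal L(\theta+h)-\mathcal L(\theta)\ \le\ \langle g,h\rangle+\frac e2G[h]+\nu.\tag{17}$$

### E.2 The inner loop

Fix $k$, and define
$$\Phi(z)=a_{k+1}\mathcal L\big((1-\tau)x_k+\tau z\big)+W(z,z_k).$$
Let $\hat z$ and $z_Y$ minimize $\Phi$ over $\Theta_R$ and $Y$, respectively. Convexity of $\mathcal L$ and first-order optimality give
$$\Phi(z)\ge\Phi(z_Y)+W(z,z_Y)\ \ (z\in Y),\qquad \Phi(z)\ge\Phi(\hat z)+W(z,\hat z)\ \ (z\in\Theta_R).\tag{18}$$

Consider one update in step 3, and write $q$ for the objective in (6). The vector $h^*=(z_Y-z)/(2j)$ is feasible for (6), and so is $e^{-2}h^*$. By convexity of $W(\cdot,z_k)$, the lower bound in (17), and convexity of $\Phi$,
$$\begin{aligned}q(e^{-2}h^*)&\le e^{-2}\Big[a_{k+1}\Big(\tau\langle g,h^*\rangle+\frac{\tau^2}{2e}G[h^*]\Big)+W(z+h^*,z_k)-W(z,z_k)\Big]\\&\le e^{-2}\big[\Phi(z+h^*)-\Phi(z)+a_{k+1}\nu\big]\\&\le-\frac{\Phi(z)-\Phi(z_Y)}{15j}+a_{k+1}\nu.\end{aligned}$$
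The upper bound in (17) then shows that the chosen step satisfies
$$\Phi(z+h)-\Phi(z_Y)\le\Big(1-\frac1{15j}\Big)\big(\Phi(z)-\Phi(z_Y)\big)+2a_{k+1}\nu+\eta.$$
The initial gap is at most $4HR\,a_{k+1}\le Z^9$. If $j\le Z^4$, then after $15jn$ updates,
$$\Phi(z)-\Phi(z_Y)\le Z^{-11}+105Z^{-15}\le Z^{-10},\qquad \|z-z_Y\|_1\le2RZ^{-5}\le\varrho/8.\tag{19}$$
The second bound uses (15), (16) and (18).

Let $j^*$ be the least power of two, $j^*\ge1$, with $j^*\varrho\ge3\|\hat z-z_k\|_1$. Then
$$j^*\le\max\{1,\,6\|\hat z-z_k\|_1/\varrho\}\le12Z^3\le Z^4.$$
If the loop reaches $j^*$, then $z_Y=\hat z$, and (19) gives $\|z-z_k\|_1\le j^*\varrho/2$. So the loop stops at some $j\le j^*$.

When it stops, (19) gives $\|z_Y-z_k\|_1<j\varrho$. The ball constraint is inactive, so $z_Y=\hat z$ by convexity. Thus (19) holds for the pair $(z_{k+1},\hat z)$. Summing over the doublings, iteration $k$ uses at most
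$$30nj^*\le30n\big(2+6\|z_{k+1}-z_k\|_1/\varrho\big)\tag{20}$$
rounds.

### E.3 Proof of Theorem 3.6

Fix $\theta^*\in\Theta_R\cap\Theta^*$, and set
$$\Psi_k=a_k(\mathcal L(x_k)-P^*)+W(\theta^*,z_k).$$
Convexity and $(1-\tau)a_{k+1}=a_k$ give $\Phi(\theta^*)-a_{k+1}P^*\le\Psi_k$. Using (19), (16) and (18) in turn,
$$\begin{aligned}\Psi_{k+1}+W(z_{k+1},z_k)&=\Phi(z_{k+1})-a_{k+1}P^*+W(\theta^*,z_{k+1})\\&\le\Phi(\hat z)-a_{k+1}P^*+W(\theta^*,\hat z)+Z^{-10}+2dZ^{-5}\\&\le\Psi_k+1/M.\end{aligned}$$
Summing over $k$,
$$\Psi_M+\sum_{k<M}W(z_{k+1},z_k)\le\Psi_0+1\le3+2\log(d+1)\le3\iota.$$
The bound on $\Psi_M$ gives
$$\mathcal L(x_M)-P^*\le12\iota HR\,e^{-\tau M}\le12\iota Z^{-2}\le\delta.$$
The bound on the sum, with (16) and Cauchy–Schwarz, gives $\sum_k\|z_{k+1}-z_k\|_1\le2R\sqrt{3\iota M}$. By (20), the total number of rounds is at most
$$30n\Big(2M+7200\sqrt{3\iota M/\tau}\Big)=O(\iota^2/\tau)=O(\kappa^{2/3}\iota^{8/3}).\qquad∎$$

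### E.4 Proof of Corollary 3.7

By (3), $\|J(\pi_{x_M})-J(\pi^*)\|_\infty\le\zeta/2$. Planning at $x_M$ with $\epsilon=\beta\zeta/(4H^{3/2})$ adds at most $\zeta/2$, by Proposition 3.4. This proves (i).

For (ii), take $\beta=\zeta/(H\log|\mathcal A|)$. By (4), the stated $R$ is valid. Since $0\le\beta\mathcal H\le\zeta$, the worst return of $\pi^*$ is at least the unregularized optimum minus $\zeta$. Apply (i), noting that $RH/\beta=RH^2\log|\mathcal A|/\zeta$. ∎

## F Proof of the Lower Bounds

### F.1 Part (a)

Take one state, $C=0$, and three actions with $(c,r)=(0,0),(-1,0),(1,-1)$. These points are affinely independent, so the rank condition holds. The third action has margin $1$, and $1/\alpha_0=\beta/2$. As $w=1$,
$$\mathcal L(u)=\beta\log\big(1+e^{-u/\beta}+e^{(u-1)/\beta}\big),\qquad u^*=1/2.$$
We have $-\mathcal L'(u)\le e^{-u/\beta}$. Hence $y_m=e^{u^m/\beta}\ge1$ satisfies $y_{m+1}\le y_me^{1/y_m}\le y_m+2$. So $y_m\le1+2m$, and $u^m\le1/4$ in the stated range of $m$. Since $t\le1/8$, the gap is at least
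$$\mathcal L(1/4)-\mathcal L(1/2)=\beta\log\frac{1+t+t^3}{1+2t^2}\ge\beta\big(t-\tfrac52t^2\big)\ge\beta t/2.\qquad∎$$

### F.2 Part (b)

Let $n=\lfloor(K-1)/2\rfloor$, $\sigma=K^{-3/2}$ and $f_0=\sigma\mathbf 1$. Below we choose orthonormal vectors $f_1,\dots,f_n\perp\mathbf 1$. Take $n$ equally likely states. In state $i$, two actions have rewards $\pm(f_i-f_{i-1})/2$. Then
$$\mathcal L(w)=\log2+\frac1n\sum_{i=1}^n\log\cosh\frac{\langle w,f_i-f_{i-1}\rangle}2.$$
The minimum is $\log2$. It is attained at $\mathbf 1/K+\sigma\sum_{i\ge1}f_i$, which lies in $\Delta^K$.

By padding, assume that the queries are $w^1,\dots,w^{n-1}$, and call the output $w^n$. After seeing $w^j$, choose $f_j$ orthogonal to $\mathbf 1,f_1,\dots,f_{j-1},w^1,\dots,w^j$. These are at most $2n<K$ conditions.

At $w^j$, every summand with $i>j$ will have zero value and zero gradient. The answer to query $j$ is therefore determined by $f_0,\dots,f_j$, so the construction is consistent.

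At $w^n$, the arguments of $\log\cosh$ sum to $-\sigma/2$. By Jensen's inequality, the gap is at least
$$\log\cosh\frac{\sigma}{2n}\ge\log\cosh K^{-5/2}\ge K^{-5}/3.\qquad∎$$

### F.3 Part (c)

**The instance.** Put $q=4n$ and $\sigma=1/(4n^{3/2})$. The hypothesis implies $\kappa\ge8n^{3/2}$. The map $x(w)=(w_i-w_{q+i})_{i\le q}$ sends $\Delta^K$ onto the unit $\ell_1$ ball of $\mathbb R^q$. For vectors $f_1,\dots,f_n\in[-1,1]^q$ chosen below, define
$$\psi_i=\tfrac12\big[(f_i,-f_i,0)-i\sigma\mathbf 1\big]\in[-1,1]^K.$$
There are $n$ actions. In the initial state, action $i$ earns $\psi_i$ and leads to an absorbing state in which every action earns $\psi_i$. Dropping the constant $\gamma H\beta\log n$,
$$\mathcal L(w)=\beta\log\sum_{i=1}^ne^{\kappa\langle w,\psi_i\rangle}.$$
On $\Delta^K$ we have $\langle w,\psi_i\rangle=(\langle x(w),f_i\rangle-i\sigma)/2$.

**The answers.** Define $w^1,\dots,w^n$ as in F.2. After seeing $w^j$, let $f_j$ be a vertex of the polytope
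$$\{f\in[-1,1]^q:\ f\perp x(w^1),\dots,x(w^j),f_1,\dots,f_{j-1}\}.$$
There are fewer than $q/2$ equations, so at least $q/2$ coordinates of $f_j$ equal $\pm1$. Answer query $j$ with the gradient and Hessian of the function obtained by keeping only the terms $i\le j$ in $\mathcal L$. This Hessian is positive semidefinite.

For $i>j$ we will have $\langle w^j,\psi_i\rangle\le\langle w^j,\psi_j\rangle-\sigma/2$. The omitted terms therefore have total softmax weight
$$\omega\le ne^{-\kappa\sigma/2}\le\eta/(6H\kappa).$$
The gradient is $H$ times the softmax mean of the $\psi_i$, and the Hessian is $H\kappa$ times their softmax covariance. Removing weight $\omega$ and renormalizing changes each entry of the mean by at most $2\omega$, and each entry of the covariance by at most $6\omega$. So every answer is a valid $\eta$-round.

**The gap.** The term $i=n$ gives $\mathcal L(w^n)\ge-Hn\sigma/2=-H/(8\sqrt n)$. The $f_i$ are orthogonal, so for every $p\in\Delta^n$,
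$$\Big\|\sum_ip_if_i\Big\|_\infty^2\ge\frac1q\sum_ip_i^2\|f_i\|_2^2\ge\frac1{2n}.$$
By the minimax theorem, $\min_{\|x\|_1\le1}\max_i\langle x,f_i\rangle\le-1/\sqrt{2n}$. Hence
$$\min_{\Delta^K}\mathcal L\le-\frac{H}{2\sqrt{2n}}+\beta\log n.$$
Finally, $\beta\log n\le H\log n/(8n^{3/2})\le H/(8e\sqrt n)$. The gap is thus at least
$$\frac H{\sqrt n}\Big(\frac1{2\sqrt2}-\frac18-\frac1{8e}\Big)>\frac H{6\sqrt n}>\beta.\qquad∎$$

## G Limitations and Future Work

Theorem 3.6 counts planning calls. Each of its rounds also forms a $d\times d$ matrix and solves (6), so we do not claim a lower arithmetic cost in every regime. The algorithm needs a valid bound $R$, and its numerical constants were chosen to keep the proof short. The analysis is tabular, and we report no experiments.

The lower bounds concern deterministic methods with oracle access to the dual, and part (c) uses the tolerance $\eta$ in the answers. We leave open the extension to randomized methods, the optimal dependence on $R$, and the exact power of the logarithm in Theorem 3.6.
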